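# Lower Bounds for Sum of Squares over the Gradient Ideal of a Random Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sum of squares (SOS) relaxations over the gradient ideal are exact at some finite order for almost every polynomial that attains its minimum. In experiments on the Parrilo–Sturmfels family $x_1^d+\cdots+x_n^d+g(x)$, the lowest order was already enough. We prove that this fails in high dimension. Let $d\ge4$ be even and fixed, and let $g$ have degree $d-1$ and independent, identically distributed coefficients, either uniform on a symmetric interval or centered Gaussian. With probability tending to one, no relaxation of order at most $n^\delta$ is exact, where $\delta>0$ depends only on $d$. This remains true when positive semidefiniteness of the Hessian is added as a constraint. For orders between $d-1$ and $n^{o(1)}$ we determine the value of the relaxation up to a factor $n^{o(1)}$. For quartics it is $-n^{6+o(1)}$, as it is without the gradient, while the minimum is at least $-O(n^5)$. A similar lower bound is proved for the KKT relaxations of random forms on the sphere.

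**Key Words:** Random polynomials, global optimization, sum of squares, gradient ideal, KKT system, degree lower bounds, pseudo-calibration.

## 1. Introduction

This paper is about the minimization problem

$$f^*=\min_{x\in\mathbb R^n}f(x),\qquad f(x)=x_1^d+\cdots+x_n^d+g(x).\tag{1.1}$$

Here $d\ge4$ is even and fixed, and $g$ is a random polynomial of degree $d-1$. Its coefficients are independent, and they are either all uniform on a fixed interval $[-c,c]$ or all centered Gaussian with a fixed variance. Parrilo and Sturmfels [19] introduced this family, with integer coefficients, to test the bound $f^*_{sos}=\sup\{\gamma: f-\gamma\text{ is SOS}\}$. They found $f^*_{sos}=f^*$ in every trial, up to $n=15$, and asked whether the family is biased in favor of SOS methods.

Demmel, Nie and Sturmfels [8] strengthened the bound by using the equations $\nabla f=0$. Their relaxation of order $N$ is

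$$f^*_{N,grad}=\sup\Big\{\gamma:\ f-\gamma=\sigma+\sum_j\phi_j\,\partial_jf\Big\},\tag{1.2}$$

where $\sigma$ is SOS of degree at most $2N$ and $\deg\phi_j\le2N-d+1$. They proved that it is exact for large $N$ when the minimum is attained and the gradient ideal is radical. On the family (1.1), the order $N=d/2$ sufficed in their experiments.

Many later relaxations use optimality conditions in the same way [7, 10, 17, 21], some of them with second order conditions [18]. To cover the latter, let $f^*_{N,hess}$ be the value obtained when the right side of (1.2) may also contain a sum of terms $p^\top(\nabla^2f)p$, where $p$ is a vector of polynomials of degree less than $N$. Then

$$f^*_{sos}\le f^*_{N,grad}\le f^*_{N,hess}\le f^*\qquad(N\ge d/2).$$

For (1.1), an order linear in $n$ is enough for exactness [14, 15], but the semidefinite program then has exponential size. The question is whether optimality conditions make a low order succeed on a typical large instance.

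We show that they do not. For every $\varepsilon>0$ there is $\delta>0$ such that, with probability tending to one as $n\to\infty$,

$$f^*_{N,hess}\le-n^{1+d(3d-7)/4-\varepsilon}\ \text{ for all }N\le n^\delta,\qquad\text{whereas}\qquad f^*\ge-O\big(n^{1+d(d-2)/2}\big).$$

The two exponents differ by $d(d-3)/4-\varepsilon$. An exact relaxation therefore needs matrices of size at least $2^{n^{\delta}}$. The first exponent is sharp, since order $d-1$ attains it. For $d=4$ it is already attained by $f^*_{sos}$.

The closest earlier results concern relaxations without optimality conditions. Potechin and Rajendran [20], following [11, 12], proved that SOS of degree $n^\delta$ cannot certify a good bound on the maximum of a random form on the sphere. As they point out, their construction satisfies even the norm constraint only approximately. Exact random equations were handled by Ghosh, Jeronimo, Jones, Potechin and Rajendran [9] for planted affine planes, and by Hsieh and Kothari [13] for random quadrics in degree four. In those problems the equations are independent. Gradient equations share their coefficients with each other, with the objective and with the Hessian. General size lower bounds such as [16] do not apply either, because they require a feasible region that does not depend on the objective. Average-case degree bounds for the usual hierarchy on the sphere are studied in [25]. We know of no earlier average-case lower bound for relaxations with optimality conditions.

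We construct a dual solution by pseudo-calibration, an idea of Barak et al. [2], and correct it by a projection as in [9, 13]. The proof of positivity is different from those works, and it uses no factorization of graph matrices. We regard the moment matrix as one operator on polynomials in both the variables and the random coefficients, and show that its shifts have inverses that are close to polynomials of low degree. This keeps its eigenvalues away from the negative axis for almost all coefficients.

Section 2 collects the analytic tools. Section 3 constructs the dual solution. Section 4 applies it to (1.1) and proves the matching bound. Section 5 treats KKT relaxations on the sphere, and Section 6 states what remains open.

## 2. Tools from Probability and Operator Theory

In Sections 2 and 3 we fix $k\ge3$ and $0<\varepsilon\le1/8$. Implied constants depend only on these, and $n$ is large. Put

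$$m=k-1,\qquad\rho=\frac{\varepsilon}{k+2},\qquad w=n^{1/4-\rho},\qquad D=\lfloor n^\delta\rfloor,\qquad K=D^4.$$

A number is *small* if it is at most $K^{O(1)}n^{-2\rho}$, and *tiny* if it is at most $\exp(-\Omega(K))$. Only finitely many exponents $O(1)$ occur, and none depends on $\delta$. We fix $\delta>0$ so that all small numbers tend to zero. A tiny number stays tiny when multiplied by $\exp(O(D^3))$.

Let $T=(T_\alpha)$, for $\alpha\in\mathbb Z_{\ge0}^n$ with $|\alpha|\le k$, be independent random variables. They are either all uniform on $[-\sqrt3,\sqrt3]$ or all standard Gaussian. Put $b(t)=(3-t^2)/2$ in the first case and $b(t)=1$ in the second, so that $\mathbb E\,b(T_\alpha)=1$.

Let $h_0=1,\ h_1=t,\ h_2,\dots$ be the orthonormal Legendre or Hermite polynomials. By the classical recurrences, $t\,h_j$ and $b\,h_j'$ are combinations of $h_{j-1}$ and $h_{j+1}$ with coefficients $O(j+1)$. Also $(b-1)h_j$ is a combination of $h_{j-2},h_j,h_{j+2}$ with coefficients $O(1)$.

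Let $y$ be uniform on $\{\pm1\}^n$ and independent of $T$. Write $\mathcal B$ for the algebra of functions of $y$, and $\mathcal B_j$ for the span of the monomials $y^S$ with $|S|\le j$. The algebra $\mathcal A=\mathbb R[T]\otimes\mathcal B$, with its $L^2$ norm $\|\cdot\|$, has the orthonormal basis

$$(\gamma,S)=y^S\prod_\alpha h_{\gamma_\alpha}(T_\alpha).$$

This basis vector has *level* $|S|$ and *degree* $|S|+\sum\gamma_\alpha$. Let $W$ multiply it by $w^{|S|}$, and let $\mathcal D$ multiply it by its degree. Put

$$\|q\|_\sigma=\|K^{\sigma\mathcal D}q\|.$$

Let $\pi$ be the orthogonal projection onto the space $\mathcal H$ of elements of degree at most $K$. All of this extends componentwise to vectors. A basis vector $(i,\gamma,S)$ of $\mathcal A^n$ has in addition a *root* $i$.

**Theorem 2.1 (Bonami [4], Carbery and Wright [5])** *If $q\in\mathcal A$ has degree at most $j$ and $s\ge2$, then $\|q\|_{L^s}\le(Cs)^{2j}\|q\|$.*

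Indeed, polynomials of degree $j$ satisfy $\|q\|_{L^s}\le(s-1)^{j/2}\|q\|_{L^2}$ on the cube [4]. Under any log-concave probability measure they satisfy $\|q\|_{L^s}\le(Cs)^j\|q\|_{L^1}$ for $s\ge1$ [5]. Apply the first bound for fixed $T$, and the second to $\mathbb E_yq^2$.

We need three ways of comparing operators.

* An operator on $\mathcal A$ is *banded* if it changes degrees by $O(1)$. For banded operators, $A\approx B$ means that $A-B$ has small norm on elements of degree at most $cK$, for each fixed $c$.
* For operators on $\mathcal H$, put $|A|=\max_{|\sigma|\le4}\|K^{\sigma\mathcal D}AK^{-\sigma\mathcal D}\|$. We call $A$ *small* if $|A|$ is small. This norm is submultiplicative and invariant under transposition. In particular, the inverse of $I+\text{small}$ is $I+\text{small}$.
* For operators on $\mathcal H$, $A\equiv B$ means that $\|K^{-4\mathcal D}(A-B)K^{-4\mathcal D}\|$ is tiny. This relation survives transposition, and multiplication on either side by an operator with $|\cdot|\le\exp(O(D^3))$.

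A banded operator is a sum of $O(1)$ parts that are homogeneous in degree, and none has larger norm than the operator itself. Hence conjugating it by $K^{\sigma\mathcal D}$, with $|\sigma|\le12$, costs only a factor $K^{O(1)}$. So $A\approx B$ implies that the compression $\pi(A-B)\pi$ is small. The use of exponential weights to control inverses goes back to Combes and Thomas [6].

**Lemma 2.2** *Let $p,q\in\mathcal A$ and $\sigma\ge0$.*

(i) *$\|W(pq)\|_\sigma\le C\|Wp\|_{\sigma+1}\|Wq\|_{\sigma+1}$, and the same holds without $W$.*

(ii) *Multiplication by $p$ satisfies $|\pi p\pi|\le C\|p\|_7$.*

**Proof** Split $p$ and $q$ into parts that are homogeneous in level and degree. Both gradings are subadditive in products. By Theorem 2.1, parts $p',q'$ of degrees $j,j'$ satisfy $\|p'q'\|\le C^{j+j'}\|p'\|\|q'\|$. Summing gives (i).

For $q\in\mathcal H$, interpolation between $L^2$ and $L^4$ gives $\|q\|_{L^{2K/(K-1)}}\le C\|q\|$. By Hölder's inequality, the part $p_j$ of degree $j$ therefore acts on $\mathcal H$ with norm at most $C(CK)^{2j}\|p_j\|$. It changes degrees by at most $j$, so conjugation costs at most $(2j+1)K^{4j}$. Summing over $j$ gives (ii). $\square$

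The *support* of a basis vector consists of $S$, the root if there is one, and the indices occurring in any $\alpha$ with $\gamma_\alpha>0$. An operator is *local* if its nonzero entries join only basis vectors whose $\gamma$ differ at no more than one $\alpha$ and whose $S$ differ in at most $k$ elements. The next lemma takes the place of the norm bounds for graph matrices [1].

**Lemma 2.3** *On elements of degree $O(K)$, a banded local operator $A$ has norm at most*

$$K^{O(1)}\max_{\omega,\omega'}\ |A_{\omega'\omega}|\;n^{|\operatorname{supp}\omega\,\triangle\,\operatorname{supp}\omega'|/2},$$

*where $\omega,\omega'$ range over basis vectors of degree $O(K)$.*

**Proof** Group the entries by the number $s$ of indices that appear in the support and the number $s'$ that disappear from it. There are $O(1)$ groups. Supports have size $O(K)$. So within a group, each column has at most $K^{O(1)}n^s$ nonzero entries and each row at most $K^{O(1)}n^{s'}$. Apply the Schur test. $\square$

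The last tool passes from operators on $\mathcal H$ to individual values of $T$. A matrix $A(T)$ acting on $\mathcal B_j^\nu$, with entries in $\mathbb R[T]$, also acts on the elements of $\mathcal A^\nu$ of level at most $j$.

**Lemma 2.4** (i) *Suppose $\|z\|_1\le\exp(O(D^2))$. Suppose also that $|\langle z,\varphi\rangle|\le\mathrm{tiny}\cdot\|\varphi\|_4$ for every truncation $\varphi$ of $z$ at a degree at most $K/2$. Then $\|z\|$ is tiny.*

(ii) *Let $j\le3D$ and $\nu\le n$. Let $A(T)$ be a symmetric matrix on $\mathcal B_j^\nu$ whose entries have $\|\cdot\|_4\le\exp(O(D^2))$. Suppose that, on the part of $\mathcal H^\nu$ of level at most $j$, we have $\pi A\pi\equiv B$ with $|B^{-1}|\le n^{O(D)}$. Then for every $\eta>0$,*

$$\Pr\big(A(T)\text{ has an eigenvalue in }[-\eta,\eta]\big)\le n^{O(D)}\eta^2+\mathrm{tiny}.$$

**Proof** For (i), let the tiny factor be $\exp(-cK)$ and truncate at degree $l=\lfloor cK/(8\log K)\rfloor$. Then $\|\varphi\|\le\exp(-cK)K^{4l}$ and $\|z-\varphi\|\le K^{-l}\|z\|_1$. Both are tiny.

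For (ii), let $Q(T)$ have columns $B^{-1}v$, where $v$ runs over the basis of $\mathcal B_j^\nu$. These columns have $\|\cdot\|_4\le n^{O(D)}$. By Lemma 2.2(i) and the hypothesis, part (i) applies to each column of $AQ-I$. In the Frobenius norm, $\mathbb E\|AQ-I\|_F^2$ is therefore tiny, and $\mathbb E\|Q\|_F^2\le n^{O(D)}$. If $\|AQ-I\|_F\le1/2$ and $A$ has an eigenvalue in $[-\eta,\eta]$, then $\|Q\|_F\ge1/(2\eta)$. Markov's inequality finishes the proof. $\square$

## 3. Positive Functionals for Random Gradient Equations

Let

$$g(y)=\sum_{|\alpha|\le k}c_\alpha T_\alpha y^\alpha,\tag{3.1}$$

where the $c_\alpha\in[-1,1]$ are deterministic, and $c_\alpha=1$ when $y^\alpha$ is squarefree of degree $k$. We identify these squarefree exponents with $k$-element sets $e$. Put

$$\lambda_0=n^{3k/4-1-\varepsilon},\qquad a=\binom{n-1}{k-1},\qquad\beta=\frac{k-1}{n-1}.$$

Each index lies in $a$ sets $e$, and each pair of indices lies in $\beta a$ of them.

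**Theorem 3.1** *Fix $\lambda$ with $|\lambda|\le\lambda_0$. With probability $1-O(\exp(-D^2))$, there is a linear functional $L$ on the polynomials in $y$ of degree at most $3D$ such that:*

(i) *$L(1)=1$, and $L(p^2)\ge0$ whenever $\deg p\le D$;*

(ii) *$L$ annihilates every polynomial that vanishes on $\{\pm1\}^n$, and every $(\partial_ig-\lambda y_i)q$ with $\deg q\le3D-m$;*

(iii) *for every vector $p$ of polynomials of degree at most $D$,*
$$\big|L\big(p^\top(\nabla^2g-\beta\lambda\,yy^\top)p\big)\big|\le\tfrac12\lambda_0\,L(p^\top p).$$

The proof rests on five lemmas. Derivatives of $g$ are taken in $\mathbb R[y]$ and then regarded as elements of $\mathcal A$.

### 3.1. A Vector Field on the Coefficients

Define elements $G_i\in\mathcal A$ and derivations $Y_i$, $Z$ of $\mathcal A$ by

$$G_i=\frac{\partial_ig-\lambda y_i}{\sqrt a},\qquad Y_i=\frac1{\sqrt a}\sum_{e\ni i}y^{e\setminus i}\,b(T_e)\frac{\partial}{\partial T_e},\qquad Z=\sum_iG_iY_i.$$

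The vector field $-Z$ keeps $y$ fixed and moves the coefficients toward the locus $G_1=\cdots=G_n=0$. Regard $G:\mathcal A^n\to\mathcal A$ as a row and $Y:\mathcal A\to\mathcal A^n$ as a column. The $Y_i$ commute, and the matrix

$$\Gamma_{ij}=Y_i(G_j)=\frac{y_iy_j}{a}\sum_{e\ni i,j}b(T_e)$$

is symmetric. The Leibniz rule gives

$$YZ=(Z+\Gamma)Y,\qquad ZG=G(Z+\Gamma),\tag{3.2}$$

$$((Z+\Gamma)u)_i=Y_i(Gu)+\sum_jG_j(Y_ju_i-Y_iu_j).\tag{3.3}$$

Multiplication by $G_i$ raises levels by at most $m$. Let $R_i$ be its part that raises them by exactly $m$, and let $R$ be the row $(R_i)$. The $R_i$ are commuting matrices on $\mathcal B$ with entries in $\mathbb R[T]$. Put

$$\hat G=w^{-m}WGW^{-1},\qquad\hat Y=w^mWYW^{-1}.$$

Finally, define $J:\mathcal A\to\mathcal A^n$ through its transpose:

$$J^\top(i,\gamma,S)=\frac1{\sqrt a}\sum_e\big(\gamma+1_e,\ S\cup(e\setminus i)\big).$$

The sum is over those $e\ni i$ for which $e\setminus i$ avoids the support of $(i,\gamma,S)$. The operator $H=J^\top J$ is positive semidefinite and preserves both level and degree.

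**Lemma 3.2** *The operator $J$ has norm $K^{O(1)}$ in degrees $O(K)$, and*

$$\hat G\approx J^\top,\qquad R\approx J^\top,\qquad\hat Y\approx J,\qquad Y\approx J,\qquad W\Gamma W^{-1}\approx\Gamma_0.$$

*Here $\Gamma_0$ is symmetric, preserves level and degree, and satisfies $I\preceq\Gamma_0\preceq O(1)\,I$. Moreover, every eigenvalue of $H$ on $\mathcal H$ is either small or at least $1/2$.*

**Proof** We use Lemma 2.3, which gives the bound on $J$ at once. For an entry of a weighted operator, assign a *cost* to each index. It is the product of $\sqrt n$ if the index appears in or disappears from the support, $w$ if it enters $S$, and $w^{-1}$ if it leaves $S$. Note that $w^2/\sqrt n=n^{-2\rho}$.

*The operator $\hat G$.* Consider the term $T_\alpha y^{\alpha-1_i}$ of $\partial_ig$. The quantity to be maximized in Lemma 2.3 is at most $K^{O(1)}(w\sqrt n)^{-m}$ times the product of the costs.

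Suppose first that $\gamma_\alpha$ increases. Then no index disappears. Only the at most $m$ indices occurring in $\alpha-1_i$ can have a cost other than $1$. Each costs at most $w\sqrt n$, and at most $w$ unless it is new. The entries with $m$ new indices are exactly those of $J^\top$. All others gain a factor $n^{-1/2}$.

Suppose next that $\gamma_\alpha$ decreases. Then no index is new. An index that stays costs at most $w\le\sqrt n/w$. An index that disappears costs at most $\sqrt n\le(\sqrt n/w)^2$. If its exponent in $\alpha-1_i$ is odd, it must leave $S$, and it costs $\sqrt n/w$. So an index with exponent $l\ge1$ costs at most $(\sqrt n/w)^l$. The root, if its exponent is zero, costs at most $\sqrt n$. Up to $K^{O(1)}$, the resulting bound is $\sqrt n\,w^{-2m}\le\sqrt n\,w^{-4}\le n^{-2\rho}$.

In the term $\lambda y_i$, the root costs at most $\sqrt n/w$. This gives

$$\lambda_0\,(w\sqrt n)^{-m}\sqrt n/w=n^{k\rho-\varepsilon}=n^{-2\rho}.$$

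Thus $\hat G\approx J^\top$. Taking the part that raises the level by $m$ gives $R\approx J^\top$.

*The operator $\hat Y$.* The normalizing factor is now $(\sqrt n/w)^{-m}$. The term indexed by $e$ acts only when $\gamma_e>0$, so no index is new, and the root has cost $1$. An index in $e\setminus i$ costs $\sqrt n/w$ if it disappears and at most $w$ otherwise. If all $m$ disappear, then $\gamma_e$ goes from $1$ to $0$. Since $\mathbb E\,b=1$, these are exactly the entries of $J$. All others gain $w^2/\sqrt n$. The same argument with $w$ replaced by $1$ gives $Y\approx J$.

*The matrix $\Gamma$.* Write $b=1+(b-1)$. The first part contributes $(1-\beta)I+\beta yy^\top$. Split the column $y$ as $y^++y^-$, where $y^+$ raises the level and $y^-$ lowers it. In degrees $O(K)$ we have $\|y^+\|\le\sqrt n$ and $\|y^-\|=O(\sqrt K)$. Also

$$Wyy^\top W^{-1}=(wy^++w^{-1}y^-)(w^{-1}y^++wy^-)^\top.$$

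After conjugation by $W$, the first part is therefore $\approx\Gamma_0:=I+\beta y^+(y^+)^\top$.

In the second part, an entry that changes $\gamma$ has size $O(w^2/a)$ and changes the support in at most $m$ indices. An entry that fixes $\gamma$ involves only sets $e$ with $\gamma_e>0$, because $\mathbb E(b-1)=0$. It has size $O(Kw^2/a)$ and fixes the support. Both contributions are small.

*The spectrum.* We have $WZW^{-1}=\hat G\hat Y\approx H$. So (3.2) gives $JH\approx(H+\Gamma_0)J$, and hence

$$H^2\approx J^\top(H+\Gamma_0)J\succeq H.$$

Every eigenvalue $t\ge0$ of $H$ on $\mathcal H$ thus satisfies $t(1-t)\le\text{small}$. $\square$

Let $P$ be the spectral projection of $H$ on $\mathcal H$ for the small eigenvalues. It preserves level and degree.

### 3.2. The Truncated Flow

For $0\le t\le K$, define

$$U_t=\exp(-t\,\pi Z\pi)\,\pi,\qquad U=U_K,\qquad\hat U=WUW^{-1}.$$

In statements about operators on $\mathcal H$, banded operators stand for their compressions.

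**Lemma 3.3** (i) *$\|WU_tq\|_\sigma\le2\|Wq\|_\sigma$ for $|\sigma|\le12$, and $P\hat U-P$ is small.*

(ii) *$\hat Y\hat U\equiv0$ and $\hat U\hat G\equiv0$.*

(iii) *For $p,q\in\mathcal A$ and $0\le\sigma\le10$,*
$$\|W(U_t(pq)-U_tp\cdot U_tq)\|_\sigma\le\mathrm{tiny}\cdot\|Wp\|_{\sigma+2}\|Wq\|_{\sigma+2}.$$

**Proof** Let $Z_0$ and $Z_1$ be the compressions of $WZW^{-1}$ and $W(Z+\Gamma)W^{-1}$. They differ from $H$ and $H+\Gamma_0$ by operators of small norm with respect to each $\|\cdot\|_\sigma$, $|\sigma|\le12$. Both $H\succeq0$ and $H+\Gamma_0\succeq I$ commute with $\mathcal D$. Duhamel's formula shows that, in these norms and for $t\le K$,

* $\exp(-tZ_0)-\exp(-tH)$ has small norm;
* $\exp(-tZ_1)$ has norm at most $2\exp(-t)$.

Since $PH$ is small, (i) follows.

By (3.2), the operator $Z_1\hat Y-\hat YZ_0$ vanishes in degrees at most $K/2$. Its norm is $K^{O(1)}$, so it is $\equiv0$. Therefore

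$$\hat Y\hat U=\exp(-KZ_1)\hat Y+\int_0^K\exp(-(K-s)Z_1)\,(Z_1\hat Y-\hat YZ_0)\exp(-sZ_0)\,ds\equiv0.$$

The second identity in (3.2) gives $\hat U\hat G\equiv\hat G\exp(-KZ_1)\equiv0$ in the same way.

For (iii), put $p_s=U_sp$, $q_s=U_sq$ and $\pi'=I-\pi$. Since $Z$ is a derivation,

$$\frac{d}{ds}U_{t-s}(p_sq_s)=U_{t-s}\big[-Z\pi'(p_sq_s)+(\pi'Zp_s)q_s+p_s(\pi'Zq_s)\big].$$

Every term contains $\pi'$, and $\|W\pi'z\|_\sigma\le K^{-K}\|Wz\|_{\sigma+1}$. Together with (i) and Lemma 2.2(i), this bounds the derivative as required. The values at $s=0$ and $s=t$ are $U_t(\pi p\cdot\pi q)$ and $\pi(p_tq_t)$. The same inequality removes these projections. $\square$

For the Hessian, put

$$\Theta_\pm=I\pm\frac2{\lambda_0}\big(\nabla^2g-\beta\lambda\,yy^\top\big).$$

Let $U\Theta_\pm$ be the matrix obtained by applying $U$ to each entry.

**Lemma 3.4** *Multiplication by $U\Theta_\pm$, compressed to $\mathcal H^n$, is $I+\mathrm{small}$.*

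**Proof** Let $\tau$ denote any number of size $K^{O(1)}n^{-1/8}$. Such a number is small. Put $F_l=y_l\partial_lg-\lambda=\sqrt a\,y_lG_l$. For a set $A$ of indices, write

$$b_A=\sum_{e\supseteq A}b(T_e)=N_A+\xi_A,$$

where $N_A$ is the number of terms. Then

$$ZF_i=\frac1a\sum_lF_l\,b_{\{i,l\}},\qquad Z(\partial_i\partial_jg)=\frac{y_iy_j}a\sum_lF_l\,b_{\{i,j,l\}}\quad(i\ne j).$$

The derivation $Z$ annihilates $\partial_i^2g$ and all of $\mathcal B$. Below we distribute $U_t$ over products by Lemma 3.3(iii), and we omit the tiny errors.

The element $\xi_A$ has level zero, and $\|WG_l\|_9\le K^{O(1)}w^m$. Lemma 3.3 gives

$$\|U_t\xi_A\|_9\le K^{O(1)}\sqrt{N_A},\qquad\|U_tF_l\|_9\le K^{O(1)}\sqrt a\,w^m\le K^{O(1)}n^{1/4+\varepsilon}\lambda_0.$$

We also have $a^{-1}\sum_l\sqrt{N_{\{i,l\}}}=O(n^{-1/2})$. Consequently

$$\frac d{dt}U_tF=-\bar\Gamma\,U_tF+O(\tau\lambda_0),\qquad\bar\Gamma=(1-\beta)I+\beta\mathbf 1\mathbf 1^\top,$$

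where the error is measured in $\|\cdot\|_8$ in each coordinate. Here $\bar\Gamma\mathbf 1=k\mathbf 1$, and the rows of $\exp(-t\bar\Gamma)$ have absolute sums at most $3$. Initially $\|F_l+\lambda\|_8\le K^{O(1)}\sqrt a\le\tau\lambda_0$. Hence

$$\|U_tF_l+\lambda\exp(-kt)\|_8\le\tau\lambda_0.$$

Now use the relations

$$\sum_lN_{\{i,j,l\}}=k\beta a,\qquad\sum_l\xi_{\{i,j,l\}}=k\xi_{\{i,j\}},\qquad\|U_tb_A\|_8\le K^{O(1)}N_A.$$

For $i\ne j$ they give, in the norm $\|\cdot\|_7$,

$$\frac d{dt}U_t(\partial_i\partial_jg)=k\beta\lambda\exp(-kt)\,y_iy_j+O(\tau\lambda_0/n).$$

Integrating, we obtain

$$U(\nabla^2g-\beta\lambda\,yy^\top)=\nabla^2g-\beta\lambda I+E,$$

where the entries of $E$ have $\|\cdot\|_7\le\tau\lambda_0/n$. Lemma 2.2(ii) gives $|\pi E\pi|\le\tau\lambda_0$. Multiplication by $\nabla^2g$ is local and changes supports in at most $m$ indices. By Lemma 2.3 its norm is at most $K^{O(1)}n^{m/2}\le\tau\lambda_0$. Finally $\beta|\lambda|\le\tau\lambda_0$. $\square$

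### 3.3. Positivity

Let $\Lambda=U^\top1\in\mathcal H$, so that $\langle\Lambda,q\rangle=\mathbb E\,Uq$. For each value of $T$, define a functional on $\mathcal B_{3D}$ by

$$L^0(p)=\mathbb E_y[\Lambda(T,y)\,p(y)].$$

This is pseudo-calibration, with the truncated flow in the role of the planted distribution. Lemma 3.3(i) gives $\|W^{-1}\Lambda\|_5=\|\hat U^\top1\|_5\le2$. So the part of $\Lambda$ of level at most $3D$ has $\|\cdot\|_5\le n^{O(D)}$.

For fixed $T$, call $p\in\mathcal B$ *harmonic* if $R^\top p=0$. A vector is harmonic if its entries are. Put $\mu=w^{-2D}/2$.

**Lemma 3.5** *Let $\Theta$ be the scalar $1$ or one of the matrices $\Theta_\pm$, and let $\nu$ be its size. With probability $1-O(\exp(-D^2))$,*

$$L^0(p^\top\Theta p)\ge\mu\|p\|^2\qquad\text{for all harmonic }p\in\mathcal B_D^\nu.$$

**Proof** Let $M(T)$ be the matrix of the form $L^0(p^\top\Theta q)$ on $\mathcal B_D^\nu$. Put

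$$A(T)=W^{-1}MW^{-1}+\mu(4RR^\top-I).$$

If $p$ is harmonic, then so is $Wp$. It therefore suffices to prove $A(T)\succeq0$. By Lemma 2.2(i), the entries of $A$ have $\|\cdot\|_4\le n^{O(D)}$. We shall apply Lemma 2.4(ii) to $A+sI$ for $0\le s\le\exp(D^2)$.

*Step 1: factoring the moment matrix.* Let $X$ be the projection of $\mathcal H^\nu$ onto the levels at most $D$. Put $U'=UW^{-1}=W^{-1}\hat U$, so that $|U'|\le2$. Two applications of Lemma 3.3(iii) to $\mathbb E\,U(p^\top\Theta q)$ give

$$\pi W^{-1}MW^{-1}\pi\equiv(U'X)^\top\,\pi(U\Theta)\pi\,(U'X).\tag{3.4}$$

Lemma 3.3(ii) gives $YU'=w^{-m}W^{-1}\hat Y\hat U\equiv0$. The unweighted estimate $Y\approx J$ gives $J^\top Y=H+E$ with $E$ small. Let $H^+$ be zero on the range of $P$ and the inverse of $H$ on its orthogonal complement. Then $|H^+|\le2$. Multiplying $YU'\equiv0$ by $H^+J^\top$ yields $(I-P+H^+E)U'\equiv0$, that is,

$$U'\equiv(I+H^+E)^{-1}PU'.$$

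By Lemma 3.4, equation (3.4) becomes

$$\pi W^{-1}MW^{-1}\pi\equiv(PU'X)^\top\,\Omega\,(PU'X),\qquad\Omega=I+\text{small}.$$

*Step 2: inverting the shifts.* On the range of $X$, we now have $\pi(A+sI)\pi\equiv B_s$, where

$$B_s=(PU'X)^\top\Omega\,(PU'X)+\mu(4\pi RR^\top\pi-I)+sI.$$

Put $E'=P\hat U-P$. This operator is small and satisfies $PE'=E'$. Let $V$ be the inverse of $X(I+E')X$ on the range of $X$, so that $V=I+\text{small}$. Then

$$PU'XV=PW^{-1}X+W^{-1}(I-X)E'V=PW^{-1}X+\sqrt\mu\,E_1,$$

with $E_1$ small, because $|W^{-1}(I-X)|\le w^{-D}$. Since $RR^\top\approx H$, we obtain

$$V^\top B_sV=(PW^{-1}+\sqrt\mu E_1)^\top\Omega\,(PW^{-1}+\sqrt\mu E_1)+\mu(4H-I)+sI+(\mu+s)E_2,$$

with $E_2$ small uniformly in $s$.

The main term is $C_s=PW^{-2}+\mu(4H-I)+sI$. On the range of $X$ we have $W^{-2}\succeq2\mu I$, and on the kernel of $P$ we have $4H-I\succeq I$. Hence

$$C_s\succeq(\mu+s)I,\qquad C_s\succeq\tfrac12PW^{-2}.$$

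The operators $C_s$, $P$ and $W$ commute with $\mathcal D$. So $|C_s^{-1/2}|\le(\mu+s)^{-1/2}$ and $|PW^{-1}C_s^{-1/2}|\le\sqrt2$. It follows that

$$C_s^{-1/2}V^\top B_sVC_s^{-1/2}=I+\text{small}.$$

Thus $|B_s^{-1}|\le2/\mu=n^{O(D)}$.

*Step 3: excluding negative eigenvalues.* Apply Lemma 2.4(ii) with $\eta=\exp(-3D^2)$ at each point $s$ of a grid of spacing $\eta$ in $[0,\exp(D^2)]$. The grid has $O(\exp(4D^2))$ points. So $A(T)$ has an eigenvalue in $[-\exp(D^2),0]$ with probability at most $n^{O(D)}\exp(-2D^2)+\text{tiny}$. By Markov's inequality, the same bound holds for the probability that $\|A(T)\|>\exp(D^2)$. $\square$

### 3.4. Satisfying the Equations Exactly

For fixed $T$, put $\mathcal I_j=\{Gu:u\in\mathcal B_j^n\}$. We need representations of its elements with multipliers of controlled size. From now on assume $\max|T_\alpha|\le n$, which fails with probability $O(\exp(-D^2))$. Then $G_i$ and the entries of $\Theta_\pm$ are bounded by $n^{O(1)}$ on the cube.

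**Lemma 3.6** *With probability $1-O(\exp(-D^2))$, every $p\in\mathcal I_j$ with $j\le3D$ equals $Gu$ for some $u\in\mathcal B_j^n$ with $\|u\|\le\exp(O(D^3))\|p\|$.*

**Proof** Consider the Koszul Laplacian of the $R_i$ on $\mathcal B_{3D}^n$:

$$(\Delta u)_i=R_i^\top(Ru)+\sum_lR_l(R_l^\top u_i-R_i^\top u_l).$$

It is symmetric, and

$$\langle u,\Delta u\rangle=\|Ru\|^2+\sum_{i<l}\|R_l^\top u_i-R_i^\top u_l\|^2.$$

Conjugating (3.3) by $W$ and using Lemma 3.2 gives $\Delta\approx H+\Gamma_0$. Its compression therefore has an inverse with $|\cdot|\le2$. By Lemma 2.4(ii), $\Delta(T)\succeq\exp(-D^2)I$ with the stated probability.

Let $p=Gu$ with $u\in\mathcal B_j^n$. Write the part of $u$ of level $j$ as $u'+(\sum_lR_lz_{il})_i$. Here $(z_{il})$ is antisymmetric with entries of level $j-m$, and $u'$ is orthogonal to all vectors of that form. Subtracting $(\sum_lG_lz_{il})_i$ from $u$ does not change $p$, and it makes the top part of $u$ equal to $u'$.

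Orthogonality gives $R_l^\top u_i'=R_i^\top u_l'$. Hence $\|u'\|\le\exp(D^2)\|Ru'\|$. Since $Ru'$ is the part of $p$ of level $j+m$, we get $\|u'\|\le\exp(D^2)\|p\|$. The remainder $p-Gu'$ lies in $\mathcal I_{j-1}$ and has norm at most $\exp(O(D^2))\|p\|$. Induction on $j$, with $\mathcal I_{-1}=0$, completes the proof. $\square$

**Proof of Theorem 3.1** For $|S|\le3D-m$, let $z(T)=L^0(G_iy^S)$. Then $\|z\|_1\le n^{O(D)}$. Let $\varphi\in\mathbb R[T]$ have degree at most $K/2$, and let $v$ be the vector with $y^S\varphi$ in position $i$ and zeros elsewhere. Lemma 3.3(ii) gives

$$|\langle z,\varphi\rangle|=w^{m+|S|}\,|\langle1,\hat U\hat Gv\rangle|\le\text{tiny}\cdot\|\varphi\|_4.$$

By Lemma 2.4(i), $\|z\|$ is tiny. There are $n^{O(D)}$ pairs $(i,S)$. So, outside an event of tiny probability, all the numbers $|L^0(G_iy^S)|$ are tiny.

By Lemma 3.6, the restriction of $L^0$ to $\mathcal I=\mathcal I_{3D-m}$ then has tiny norm. Let $L$ be zero on $\mathcal I$ and equal to $L^0$ on the orthogonal complement of $\mathcal I$ in $\mathcal B_{3D}$. Then $L-L^0$ has tiny norm.

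For each $\Theta$ in Lemma 3.5 and each $h\in\mathcal B_D^\nu$, we have $\|h^\top\Theta h\|\le n^{O(D)}\|h\|^2$. Hence

$$L(h^\top\Theta h)\ge\tfrac12\mu\|h\|^2\qquad\text{for harmonic }h.$$

In particular $L(1)>0$, since $1$ is harmonic.

Each level of $\mathcal B$ is the sum of its harmonic elements and its elements in the range of $R$. Reducing from the top level down, we write any $p\in\mathcal B_D^\nu$ as $h+q$, with $h\in\mathcal B_D^\nu$ harmonic and $q\in\mathcal I_{D-m}^\nu$. The difference $p^\top\Theta p-h^\top\Theta h=q^\top\Theta(p+h)$ lies in $\mathcal I$. Thus $L(p^\top\Theta p)\ge0$.

Divide $L$ by $L(1)$ and compose it with restriction to the cube. Property (ii) holds by construction. The choices $\Theta=1$ and $\Theta=\Theta_\pm$ give (i) and (iii). $\square$

## 4. Unconstrained Optimization

We return to the family (1.1). Constants may now depend on $d$ and on the law of the coefficients.

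**Theorem 4.1** *Let $d\ge4$ be even and let $\varepsilon>0$. There is $\delta>0$ such that the random polynomial (1.1) satisfies the following with probability tending to one as $n\to\infty$:*

(i) *$f^*_{N,grad}\le f^*_{N,hess}\le-n^{1+d(3d-7)/4-\varepsilon}$ for all $d/2\le N\le n^\delta$.*

(ii) *$f^*_{N,grad}\ge-Cn^{1+d(3d-7)/4}(\log n)^{d/4}$ for all $N\ge d-1$. If $d=4$, the same bound holds for $f^*_{sos}$.*

(iii) *$f^*\ge-Cn^{1+d(d-2)/2}$.*

*In particular, for $\varepsilon<1$, neither relaxation is exact at any order $N\le n^\delta$.*

Put $k=d-1$ and $m=d-2$. Write the coefficients of $g$ as $\kappa T_\alpha$, where $\kappa>0$ is fixed.

### 4.1. Failure of the Relaxations

**Proof of (i)** Use Theorem 3.1 with $\min(\varepsilon/(2d),1/8)$ in place of $\varepsilon$, and with $\lambda=-\lambda_0$. Put $r=\kappa\lambda_0/d$ and substitute $x=ry$. The polynomial $\tilde g(y)=g(ry)/(\kappa r^k)$ has the form (3.1), with $c_\alpha=r^{|\alpha|-k}$. For $y\in\{\pm1\}^n$,

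$$\nabla f(ry)=\kappa r^{k-1}(\nabla\tilde g-\lambda y),\qquad\nabla^2f(ry)=\kappa r^{k-2}(k\lambda_0I+\nabla^2\tilde g).$$

Let $L$ be the functional for $\tilde g$, and let $N\le D$. Then $L$ is nonnegative on $\sigma$ in (1.2) and annihilates every $\phi_j\partial_jf$.

Let $p$ be a vector of degree less than $N$. The identity

$$|y|^2|p|^2-(y^\top p)^2=\sum_{i<j}(y_ip_j-y_jp_i)^2$$

gives $L((y^\top p)^2)\le nL(p^\top p)$. Theorem 3.1(iii) now yields

$$L\big(p^\top(\nabla^2f)p\big)\ge\kappa r^{k-2}\lambda_0\,\big(k-\tfrac12-\beta n\big)\,L(p^\top p)\ge0,$$

because $\beta n\to k-1$. Therefore $f^*_{N,hess}\le L(f)$.

Let $g_j$ be the homogeneous part of $g$ of degree $j$. Euler's identity gives

$$f-\frac1k\sum_ix_i\partial_if=-\frac1k\sum_ix_i^d+\sum_{j<k}\Big(1-\frac jk\Big)g_j.$$

For $|S|\le k$ we have $|L(y^S)|\le1$, since $2(1\pm y^S)=(1\pm y^S)^2$ on the cube. With probability tending to one, $\sum_{|\alpha|<k}|T_\alpha|=O(n^{k-1})$. Since $n^{k-2}=o(r^2)$, we obtain

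$$L(f)=-\frac{nr^d}k+O(n^{k-1}r^{k-1})=-(1+o(1))\frac{nr^d}k.$$

Finally $r^d\ge\Omega(n^{d(3d-7)/4-\varepsilon/2})$. This proves (i). $\square$

### 4.2. Sharpness of the Exponent

The certificate below adapts the flattening argument of [3, 12].

**Proof of (ii) and (iii)** Put $x_0=1$ and $\tilde x=(x_0,\dots,x_n)$. Index the monomials of $g$ by tuples $0\le i_1\le\cdots\le i_k\le n$. Let $Q_{il}$ be the sum of the terms with $i_l=i$, with the $l$-th factor deleted. Then

$$g=\sum_{i=0}^nx_iQ_{i1},\qquad\partial_ig=\sum_{l=1}^kQ_{il}\quad(i\ge1).$$

Fix $l$ and put $z=\tilde x^{\otimes m/2}$. We have $Q_{il}=z^\top A_iz$, where the $A_i$ are independent matrices of size $(n+1)^{m/2}$. Their entries are independent and are either centered subgaussian or zero. So $\|A_i\|\le Cn^{m/4}+t$ except with probability $2\exp(-ct^2)$ [24, Theorem 4.4.5]. Truncating at norm $2Cn^{m/4}$ and applying the matrix Hoeffding inequality [23] gives, with probability tending to one,

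$$\Big\|\sum_i\big(A_i\otimes A_i-\mathbb E\,A_i\otimes A_i\big)\Big\|\le Cn^{k/2}\sqrt{\log n}.$$

Write $p\preceq q$ when $q-p$ is SOS. The polynomial $\mathbb E\sum_iQ_{il}^2$ is a combination of squares of monomials, and comparing coefficients shows that it is $\preceq Cn|\tilde x|^{2m}$. Hurwitz's SOS form of the inequality of arithmetic and geometric means gives $|\tilde x|^{2m}\preceq(n+1)^{m-1}\sum_{i=0}^nx_i^{2m}$. Hence

$$\sum_{i=0}^nQ_{il}^2\preceq s^2\Big(1+\sum_{i=1}^nx_i^{2m}\Big),\qquad s=Cn^{3k/4-1}(\log n)^{1/4}.\tag{4.1}$$

Completing squares in $g=\sum x_iQ_{i1}$ then gives

$$-2g\preceq s^m|\tilde x|^2+s^{2-m}\Big(1+\sum_{i=1}^nx_i^{2m}\Big).\tag{4.2}$$

For $d=4$, this yields

$$2f\succeq\sum_i(x_i^4-s^2x_i^2)-s^2-1\succeq-O(ns^4),$$

which is the claim about $f^*_{sos}$.

For general $d$, we work modulo the multiples of the $\partial_if$ that are allowed at order $k$. There we have

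$$d^2\sum_ix_i^{2k}-|\nabla g|^2=\sum_i(dx_i^k-\partial_ig)\,\partial_if=0.$$

Put $u=x/s$. By (4.1) and $|\nabla g|^2\preceq k\sum_{i,l}Q_{il}^2$, we get $\sum u_i^{2k}\preceq1+\sum u_i^{2m}$.

Nonnegative univariate polynomials are SOS. The inequality $kt^{2m}\le mt^{2k}+1$ therefore gives $\sum u_i^{2k}\preceq n+k$. The inequality $t^{2j}\le1+t^{2k}$ then gives $\sum u_i^{2j}\preceq2n+k$ for $j\le k$. Substituting in (4.2), we obtain $f\succeq g\succeq-O(ns^d)$ within degree $2k$. This proves (ii).

For (iii), $g(x)$ is the value at $(\tilde x,\dots,\tilde x)$ of a tensor of order $k$ with independent centered subgaussian entries. Its injective norm is $O(\sqrt n)$ with probability tending to one [22]. So

$$f(x)\ge n^{1-d/2}|x|^d-C\sqrt n\,(1+|x|)^{d-1}.$$

Minimizing over $|x|$ proves (iii). $\square$

**Remarks:** (i) The gradient ideal of (1.1) is almost surely radical, by Sard's theorem applied to the linear coefficients. The $\partial_if$ form a Gröbner basis for a degree order. So $L$ annihilates every polynomial of degree at most $2D$ that vanishes on the complex gradient variety. Adding further equations of that variety, as proposed in [8, Section 4.4], does not affect Theorem 4.1(i).

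(ii) The standard monomials have degree at most $n(d-2)$. Reducing the squares in the representation of [8, Theorem 3.1] shows that $N=n(d-2)$ is almost surely exact; see [14, 15]. With probability tending to one, the least exact order therefore lies between $n^\delta$ and $n(d-2)$.

## 5. Constrained Optimization

Let $g$ be a random form of degree $k\ge3$ as in (3.1), so that $c_\alpha=0$ for $|\alpha|<k$. This includes forms with independent uniform or Gaussian coefficients and, up to scaling, symmetric Gaussian tensors. Consider

$$g^*=\min\{g(x):|x|^2=1\}.$$

The KKT relaxation of [8, Section 5] introduces a multiplier $\zeta$. At order $N$, it maximizes $\gamma$ such that $g-\gamma$ is SOS in $\mathbb R[x,\zeta]$ modulo

$$\nabla g+2\zeta x=0,\qquad|x|^2=1,$$

with all summands of degree at most $2N$. We also allow second order terms $p^\top(\nabla^2g+2\zeta I)p$, where $p=(I-xx^\top)q$ and $\deg p\le N$. Call the resulting value $g^*_{N,kkt}$.

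**Theorem 5.1** *Let $k\ge3$ and $0<\varepsilon\le1/8$. There is $\delta>0$ such that, with probability tending to one,*

$$g^*_{N,kkt}\le-\tfrac1k\,n^{k/4-\varepsilon}\ \text{ for all }k/2\le N\le n^\delta,\qquad\text{whereas}\qquad g^*\ge-C\sqrt n.$$

**Proof** Take $L$ from Theorem 3.1 with $\lambda=-\lambda_0$. Substitute

$$x=y/\sqrt n,\qquad2\zeta=n^{1-k/2}\lambda_0=n^{k/4-\varepsilon}.$$

By Theorem 3.1(ii), $L$ annihilates the allowed multiples of the KKT equations. A vector $p$ as above satisfies $y^\top p=0$ on the cube, and

$$\nabla^2g(x)+2\zeta I=n^{1-k/2}\big(\nabla^2g(y)+\lambda_0I\big).$$

So $L$ is nonnegative on the second order terms, by Theorem 3.1(iii). Euler's identity gives $L(g(x))=-2\zeta/k$, which proves the first bound. The second is the injective norm estimate of [22]. $\square$

For Gaussian tensors, SOS of constant degree certifies $g^*\ge-n^{k/4}(\log n)^{O(1)}$ without any optimality conditions [3, 12]. So the exponent in Theorem 5.1 is sharp, and at orders $n^{o(1)}$ the KKT and second order conditions do not improve it.

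## 6. Conclusions

The gradient equations make the SOS hierarchy terminate. On the Parrilo–Sturmfels family with continuous uniform or Gaussian coefficients, however, termination requires an order that grows like a power of $n$, even with the Hessian constraint. For random quartics in this family, and for Gaussian tensors on the sphere, relaxations of order $n^{o(1)}$ with first and second order conditions reach the same exponent as relaxations of constant order without them. The exactness at lowest order observed in [8, 19] thus does not persist in these models as $n$ grows.

Two questions remain. Our exponent $\delta$ is small, and we do not know whether the least exact order is linear in $n$. The proof also moves the coefficients continuously, so it does not cover the integer coefficients used in [19].
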